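\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\gse}{{\rm ge}^{\rm se}}
\newcommand{\gor}{{\rm ge}^{\rm or}}
\newcommand{\Dlin}{\Delta_{\rm lin}}

\title{Linear Recovery Maps and Log-Concave Observation Errors:\\
a Counterexample and a Sharp Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the main theorem of the article ``Near-Optimal Estimation of Linear Functionals with Log-Concave Observation Errors'' by Foucart and Paouris.
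That theorem asserts that, under log-concave noise, linear maps estimate a linear functional optimally up to a factor independent of the noise and of the number $m$ of observations.
We show that the assertion is false: independent uniform errors force a factor of order $\sqrt{m}$.
We then give a short proof of a corrected theorem, based on one separating hyperplane and one two-point comparison.
The corrected factor is the sensitivity of the noise to translations, measured in total variation, and it has the right order for every log-concave distribution.
It is bounded for Gaussian and Laplace errors, of order at most $\sqrt{m}$ for independent errors, and of order at most $m$ in all cases.
\end{abstract}

\section{Introduction}

The subject of this note is Optimal Recovery from randomly perturbed data, in the framework of Foucart and Paouris \cite{FP}.
One wants the value $Q(f)$ of a linear functional $Q$ at an unknown element $f$ of a Banach space $F$, and two things are available:
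\begin{itemize}
\item {\sl a priori}, the knowledge that $f$ lies in a nonempty model set $\cK \subseteq F$;
\item {\sl a posteriori}, the data
$$
y = \La f + e \in \bR^m,
$$
where the observation map $\La = (\la_1,\ldots,\la_m): F \to \bR^m$ is linear and $e$ is a random vector.
\end{itemize}
A recovery map is a Borel function $\Delta: \bR^m \to \bR$.
For $p \in [1,\infty)$, with $\|X\|_{L_p} = (\bE[|X|^p])^{1/p}$, its two global recovery errors are
$$
\gse_p(\Delta) = \sup_{f \in \cK} \big\| Q(f) - \Delta(\La f + e) \big\|_{L_p},
\qquad
\gor_p(\Delta) = \Big\| \sup_{f \in \cK} |Q(f) - \Delta(\La f + e)| \Big\|_{L_p}.
$$
The first is customary in Statistical Estimation and the second is the one proposed in \cite{FP} for Optimal Recovery (an outer expectation is meant if the supremum is not measurable).
They are ordered as
\begin{equation}
\label{Order}
\gse_1(\Delta) \le \gse_p(\Delta) \le \gor_p(\Delta).
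\end{equation}

Suppose that $\cK$ is symmetric and convex.
For exact data, Smolyak's theorem (see \cite{Bak}) says that no recovery map does better than the best linear one.
For Gaussian errors, Donoho \cite{Don} proved that restricting to linear maps costs at most an absolute factor in $\gse_1$ and $\gse_2$.
The main theorem of Foucart and Paouris \cite[Theorem 10]{FP} is an extension to log-concave errors.
It states that, if $\cK$ is symmetric, convex, and closed and if $e$ is mean-zero and log-concave with invertible covariance matrix,
then some linear map $\Dlin$ satisfies, for all $p \in (1,\infty)$,
\begin{equation}
\label{Claim}
\gor_p(\Dlin) \le \kappa \times \inf_{\Delta: \bR^m \to \bR} \gor_p(\Delta),
\end{equation}
with a factor $\kappa$ that depends only on $p$.

{\bf This statement is false, so it cannot be proved at its announced strength.}
When a number in $[-1,1]$ is observed $m$ times with independent uniform errors,
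\eqref{Claim} requires $\kappa \ge \sqrt{m}/(6p)$ (Proposition \ref{PropCounter}).
The reason is the textbook fact that extreme observations locate a uniform distribution to within $1/m$, whereas averages only achieve $1/\sqrt{m}$;
see e.g.\ the introduction of \cite{CV}.
We are not aware that its conflict with \eqref{Claim} has been recorded.

What we prove instead is \eqref{Claim}, under the same hypotheses, with a factor of the correct order for each noise distribution.
If $e$ has covariance matrix $\Sigma$, we define its shift sensitivity by
$$
S(e) = \sup_{v \in \bR^m \setminus \{0\}} \frac{d(v)}{\|\Sigma^{-1/2} v\|_2},
\qquad \mbox{where} \quad
d(v) = \sup_{A \, {\rm Borel}} \big| \bP[e \in A] - \bP[e + v \in A] \big|.
$$
Theorem \ref{ThmMain} shows that, for every $e$ as above, the least factor $\kappa_p(e)$ for which \eqref{Claim} holds for all $F$, $\cK$, $\La$, and $Q$ obeys
$$
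\frac{1}{6p} \, S(e) \le \kappa_p(e) \le 56 \, p \, S(e).
$$
Hence the statement of \cite{FP} is true for a family of log-concave distributions if and only if $S$ is bounded on that family.
This covers Gaussian errors and independent Laplace errors in all dimensions, as well as all log-concave errors when $m$ is fixed.

The tools are classical.
The linear map is Smolyak's, used as in \cite{FP}.
The lower bound is Le Cam's two-point method \cite{LeC}.
Its link with moduli of continuity goes back to Donoho and Liu \cite{DL},
and it was paired with convex duality by Juditsky and Nemirovski \cite{JN} and by Polyanskiy and Wu \cite{PW}.
Applying it directly in $\bR^m$ removes the need for the pointwise density estimates, the comparison of error measures, the conditioning, and the gauge functions that appear in \cite{FP}.
Our converse says that the two-point bound is attained on a line;
Compton and Valiant \cite{CV} study this kind of question for independent samples.

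Section \ref{SecBG} collects the auxiliary facts, with proofs.
Section \ref{Sec1Dim} gives the counterexample, locates the faulty step in \cite{FP}, and extends the example to arbitrary log-concave noise.
Section \ref{SecMain} proves the corrected theorem.
No result of \cite{FP} is used.

\section{Background Information}
\label{SecBG}

\subsection{Translates of log-concave random vectors}

We take for granted the following basic facts, for which \cite{BGVV} is a reference.
Linear images of log-concave random vectors are log-concave.
A log-concave random vector $e \in \bR^m$ with invertible covariance matrix has a log-concave density $\pi$ (Borell),
which we choose upper semicontinuous; the sets $\{\pi \ge c\}$, $c>0$, are then compact.
Integrating a log-concave function in some of its variables gives a log-concave function of the others (Pr\'ekopa).

We call $e$ isotropic if it has mean zero and identity covariance matrix.
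The total variation distance $d(v)$ between $e$ and $e+v$ satisfies $d(v+w) \le d(v) + d(w)$ and
\begin{equation}
\label{TV}
d(v) = \frac{1}{2} \int_{\bR^m} |\pi(x) - \pi(x-v)| \, dx = 1 - \int_{\bR^m} \min\{ \pi(x), \pi(x-v) \} \, dx.
\end{equation}
We also record that, by integration of the tail, for $c>0$ and $p \ge 1$,
\begin{equation}
\label{Tail}
\bP[|X| \ge t] \le \exp(-ct) \; \mbox{ for all } t>0
\qquad \Longrightarrow \qquad
c \, \|X\|_{L_p} \le \Gamma(p+1)^{1/p} \le p.
\end{equation}

The first lemma analyzes the maximum likelihood estimator of a shift along a line.
It exploits the log-concavity of the last integral in \eqref{TV}, which is known \cite[Lemma 2.1]{ABG}.

\begin{lem}
\label{LemMLE}
Let $e \in \bR^m$ be an isotropic log-concave random vector and let $v \ne 0$.
There is a Borel map $T: \bR^m \to \bR$ with $T(x+tv) = T(x) + t$ for all $x \in \bR^m$ and $t \in \bR$ and such that, for all $p \ge 1$,
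$$
d(v) \, \|T(e)\|_{L_p} \le \Gamma(p+1)^{1/p} \le p.
$$
\end{lem}

\begin{proof}
For $z \perp v$, let $s(z)$ be the smallest maximizer of $s \mapsto \pi(z+sv)$, with $s(z) = 0$ if this function vanishes identically.
Set $T(z+sv) = s - s(z)$.
This map is Borel because the functions $z \mapsto \max_{s \le c} \pi(z+sv)$, $c \in \bR \cup \{\infty\}$, are upper semicontinuous.
Consider
$$
\omega(t) = 1 - d(tv) = \int_{\bR^m} \min\{ \pi(x), \pi(x-tv) \} \, dx.
$$
Along each line directed by $v$, the density is nondecreasing where $T \le 0$ and nonincreasing where $T \ge 0$.
So, for $t>0$, the minimum equals $\pi(x)$ if $T(x) \ge t$ and it equals $\pi(x-tv)$ if $T(x) \le 0$.
Integrating over these two disjoint sets gives
$$
\omega(t) \ge \bP[T(e) \ge t] + \bP[T(e) \le -t] = \bP[|T(e)| \ge t].
$$
The minimum is log-concave in $(x,t)$, so $\omega$ is log-concave, and $\omega(0)=1$.
For an integer $k \ge 1/t$, this fact and the subadditivity of $d$ yield
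$$
\omega(t) \le \omega(1/k)^{kt} \le \exp\big(-t \, k \, d(v/k)\big) \le \exp\big(-t \, d(v)\big).
$$
We conclude by \eqref{Tail}.
\end{proof}

The case $m=1$ contains the standard one-dimensional estimates that we need.

\begin{lem}
\label{LemMoments}
If $\xi$ is a log-concave random variable with mean zero and variance one, then, for all $p \ge 1$,
$$
\frac{1}{\sqrt{12}} \le S(\xi) \le \sqrt{2}
\qquad \mbox{and} \qquad
\frac{1}{4\sqrt{2}} \le \|\xi\|_{L_p} \le 7p.
$$
\end{lem}

\begin{proof}
Write $S = S(\xi)$.
For each $v \ne 0$, the map of Lemma \ref{LemMLE} has the form $T(x) = (x-c)/v$, so
$$
\frac{d(v)}{|v|} \, \|\xi - c\|_{L_p} \le \Gamma(p+1)^{1/p} \le p.
$$
We have $\|\xi - c\|_{L_2} \ge 1$ and, since $|c| = |\bE[\xi - c]|$, also $\|\xi\|_{L_p} \le 2 \|\xi - c\|_{L_p}$.
Taking suprema over $v$ gives $S \le \sqrt{2}$ and $S \, \|\xi\|_{L_p} \le 2p$.
Next, for $t>0$,
$$
\bP[|\xi| \le t] = \bP[\xi \le t] - \bP[\xi + 2t \le t] \le 2St.
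$$
Integrating $\bP[|\xi| > t] \ge 1 - 2St$ over $[0,1/(2S)]$ against $dt$ and against $2t \, dt$ gives $\|\xi\|_{L_1} \ge 1/(4S)$ and $1 \ge 1/(12 S^2)$.
All four inequalities follow, since $2\sqrt{12} < 7$.
\end{proof}

\subsection{Size of the shift sensitivity}

The upper bounds below serve only to make the factor in Theorem \ref{ThmMain} explicit.
Up to its constant, the one in (i) also follows from the estimate $\int \|\nabla \pi\|_2 \le Cm$ of Eldan and Klartag \cite[Lemma 11]{EK},
revisited by Eskenazis, Giannopoulos, and Tziotziou \cite{EGT}.
We include a direct argument, whose dilation step is standard (compare \cite[Proposition 2.1]{EGT}).
Item (iii) is the usual bound on total variation by Fisher information.

\begin{prop}
\label{PropS}
Let $e \in \bR^m$ be an isotropic log-concave random vector with density $\pi$.
\begin{itemize}
\item[(i)] One always has $1/4 \le S(e) \le 5m/2$.
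\item[(ii)] If the entries of $e$ are independent, then $S(e) \le \sqrt{2m}$.
\item[(iii)] If $\pi > 0$ on $\bR^m$ and $\bE[\langle \nabla \ln \pi(e), v \rangle^2] \le I \|v\|_2^2$ for all $v$, then $S(e) \le \sqrt{I}/2$.
In particular, $S(e) \le 1/2$ for a Gaussian vector and $S(e) \le 1/\sqrt{2}$ for independent Laplace entries.
\end{itemize}
\end{prop}

\begin{proof}
(i) Shifts and events involving only the first coordinate show that $S(e) \ge S(e_1) \ge 1/\sqrt{12} > 1/4$.
For the upper bound, introduce the convex function $V = \ln( (\max \pi) / \pi ) \ge 0$.
For $0 < \eps < 1$ and $\pi(x) > 0$, log-concavity reads
\begin{equation}
\label{Dilate}
\pi((1-\eps)x + \eps z) \ge \pi(x) \exp\big( \eps V(x) - \eps V(z) \big).
\end{equation}
Choose a maximizer of $\pi$ for $z$, take $\eps = 1/(2m)$, and integrate in $x$.
This gives $\bE[\exp(V(e)/(2m))] \le (1-1/(2m))^{-m} \le 2$.
Since $\exp(t) \ge 1 + t^2$ for $t \ge 0$, we get $\|V(e)\|_{L_2} \le 2m$.

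As $d \le 1$, it suffices to bound $d(v)$ for $0 < \|v\|_2 \le 1$.
Let $\xi_\pm$ be the positive and negative parts of $\xi = \langle v, e \rangle$ and now set
$$
\eps = \bE[\xi_+] = \bE[\xi_-] \in (0, \|v\|_2/2],
\qquad
z_\pm = \bE[\xi_\pm \, e]/\eps.
$$
Isotropy gives $\eps z_+ - \eps z_- = \bE[\xi \, e] = v$.
The Jensen and Cauchy--Schwarz inequalities give $\eps V(z_\pm) \le \bE[\xi_\pm V(e)] \le 2m\|v\|_2$.
A change of variables in \eqref{TV}, followed by \eqref{Dilate} and $V \ge 0$, leads to
$$
1 - d(v) = (1-\eps)^m \int_{\bR^m} \min_\pm \pi((1-\eps)x + \eps z_\pm) \, dx
\ge (1-\eps)^m \exp(-2m\|v\|_2)
\ge 1 - \frac{5m}{2} \|v\|_2.
$$

(ii) Shifting one coordinate at a time and using Lemma \ref{LemMoments},
we find $d(v) \le \sum_i S(e_i) |v_i| \le \sqrt{2} \, \|v\|_1 \le \sqrt{2m} \, \|v\|_2$.

(iii) Here $\pi$ is locally Lipschitz, so $\pi(x) - \pi(x-v) = \int_0^1 \langle \nabla \pi(x-tv), v \rangle \, dt$ for almost every $x$.
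By \eqref{TV}, $2 d(v) \le \bE[|\langle \nabla \ln \pi(e), v \rangle|] \le \sqrt{I} \, \|v\|_2$.
In the two examples, the entries of $-\nabla \ln \pi(e)$ are $e_i$ and $\sqrt{2} \, {\rm sgn}(e_i)$, so one can take $I=1$ and $I=2$.
\end{proof}

\subsection{Linear maps for deterministic observation errors}

Both halves of the main proof involve the quantity
\begin{equation}
\label{DefR}
R = \sup \{ Q(h) : h \in \cK, \; \|\La h\|_2 \le 1 \}.
\end{equation}
The next statement is Smolyak's theorem for errors confined to the Euclidean unit ball, with its usual proof.

\begin{prop}
\label{PropDet}
If $\cK$ is symmetric and convex and if $R < \infty$, then some $a \in \bR^m$ satisfies
$$
\sup_{f \in \cK} |Q(f) - \langle a, \La f \rangle| + \|a\|_2 \le R.
$$
\end{prop}

\begin{proof}
The point $(0,R)$ is outside the convex set
$$
\cC = \{ (\La f + x, s) : f \in \cK, \; \|x\|_2 \le 1, \; s < Q(f) \} \subseteq \bR^m \times \bR.
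$$
Hence there is a nonzero $(a,b) \in \bR^m \times \bR$ such that $bs - \langle a, \La f + x \rangle \le bR$ for all such $f$, $x$, and $s$.
Letting $s \to -\infty$ shows that $b \ge 0$.
If $b$ were zero, the choice $f = 0$ would force $a = 0$.
We may therefore normalize to $b=1$.
The supremum over $s$ and $x$ gives $Q(f) - \langle a, \La f \rangle + \|a\|_2 \le R$, and the same holds with $-f$ in place of $f$.
\end{proof}

\section{The One-Dimensional Counterexamples}
\label{Sec1Dim}

In this section, the unknown is a single number: $F = \bR$, $Q(f) = f$, and $\La f = f v$ for some $v \in \bR^m$.
We begin with the example that disproves \cite[Theorem 10]{FP}.
Its model set is symmetric, convex, and compact, and its noise is symmetric and log-concave with covariance matrix ${\rm Id}_m/3$.

\begin{prop}
\label{PropCounter}
Let $\cK = [-1,1]$, let $v = (1,\ldots,1)$, and let $e$ be uniformly distributed on $[-1,1]^m$.
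Then, for all $p \in [1,\infty)$,
$$
\inf_{\Delta: \bR^m \to \bR} \gor_p(\Delta) \le \frac{2p}{m},
\qquad \mbox{whereas} \qquad
\inf_{\Dlin \, {\rm linear}} \gor_p(\Dlin) \ge \frac{1}{3\sqrt{m}}.
$$
Thus \eqref{Claim} fails whenever $m > (6 p \kappa)^2$.
\end{prop}

\begin{proof}
Take $\Delta(y) = 1 + \min_i y_i$.
Its error $\Delta(\La f + e) - f = 1 + \min_i e_i$ is nonnegative and does not depend on $f$.
It is at least $t \in [0,2]$ with probability $(1-t/2)^m \le \exp(-mt/2)$, so the first inequality follows from \eqref{Tail}.

Now let $\Dlin = \langle a, \cdot \rangle$ and put $s = \sum_i a_i$ and $X = \langle a, e \rangle$.
We have $\bE[X^2] = \|a\|_2^2/3 \ge s^2/(3m)$ and
$$
\bE[X^4] = 3 \, \bE[X^2]^2 - \frac{2}{15} \sum_{i=1}^m a_i^4 \le 3 \, \bE[X^2]^2.
$$
H\"older's inequality $\bE[X^2]^3 \le \bE[|X|]^2 \, \bE[X^4]$ then gives $\bE[|X|] \ge (\bE[X^2]/3)^{1/2} \ge |s|/(3\sqrt{m})$.
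Consequently,
$$
\gor_p(\Dlin) \ge \bE \Big[ \sup_{|f| \le 1} |(1-s)f - X| \Big]
= |1-s| + \bE[|X|] \ge \frac{|1-s| + |s|}{3\sqrt{m}} \ge \frac{1}{3\sqrt{m}},
$$
which is the second inequality.
\end{proof}

\begin{rk}
The error in \cite{FP} lies in the proof of its Lemma 12.
There, the noise is split as $e = \xi u + e_\perp$ along a unit vector $u$,
and a one-dimensional lower bound for noise of variance $\sigma^2 = \bE[\xi^2]$ is applied conditionally on $e_\perp$.
But $\xi$ and $e_\perp$ are only uncorrelated, and the conditional variance of $\xi$ can be much smaller than $\sigma^2$.
In the example above, with $u = v/\sqrt{m}$, one has $\sigma^2 = 1/3$,
while $\xi$ is conditionally uniform on an interval of length $\sqrt{m} \, (2 - \max_i e_i + \min_i e_i)$, whose mean is $4\sqrt{m}/(m+1)$.
The conclusion of that lemma fails too, since it would bound $\gor_1$ from below by a constant multiple of $1/\sqrt{m}$.
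The objection does not concern the case $m=1$, nor the Gaussian case, where $\xi$ and $e_\perp$ are independent.
\end{rk}

With Lemma \ref{LemMLE} replacing the minimum of the observations, the same comparison can be made for any log-concave noise.

\begin{prop}
\label{PropConverse}
Let $\cK = \bR$ and let $e \in \bR^m$ be an isotropic log-concave random vector.
There is a vector $v$ with $d(v)>0$ such that, for all $p \in [1,\infty)$,
$$
\inf_{\Delta: \bR^m \to \bR} \gor_p(\Delta) \le \frac{p}{d(v)},
\qquad \mbox{whereas} \qquad
\inf_{\Dlin \, {\rm linear}} \gor_p(\Dlin) \ge \frac{S(e)}{6 \, d(v)}.
$$
\end{prop}

\begin{proof}
Since $4\sqrt{2} < 6$ and $0 < S(e) < \infty$, we can choose $v \ne 0$ with $6 \, d(v) \ge 4\sqrt{2} \, S(e) \|v\|_2$.
The map $T$ of Lemma \ref{LemMLE} satisfies $T(fv+e) - f = T(e)$ for all $f$, so $\gor_p(T) \le p/d(v)$.
A linear map $\langle a, \cdot \rangle$ has infinite error unless $\langle a, v \rangle = 1$.
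In that case $\|a\|_2 \ge 1/\|v\|_2$, and Lemma \ref{LemMoments} shows that its error is
$$
\|\langle a, e \rangle\|_{L_p} \ge \frac{\|a\|_2}{4\sqrt{2}} \ge \frac{1}{4\sqrt{2} \, \|v\|_2} \ge \frac{S(e)}{6 \, d(v)},
$$
as claimed.
\end{proof}

\section{The Main Result}
\label{SecMain}

We can now state the corrected form of \cite[Theorem 10]{FP}.
The model set need not be closed, and $p=1$ is allowed.

\begin{thm}
\label{ThmMain}
Let $e \in \bR^m$ be a mean-zero log-concave random vector with invertible covariance matrix $\Sigma$.
For every linear functional $Q$, observation map $\La$, and symmetric convex model set $\cK$,
there is a linear map $\Dlin: \bR^m \to \bR$, depending on $e$ only through $\Sigma$, such that, for all $p \in [1,\infty)$,
$$
\gor_p(\Dlin) \le 56 \, p \, S(e) \times \inf_{\Delta: \bR^m \to \bR} \gor_p(\Delta).
$$
Conversely, for every such $e$ and every $p$, this statement becomes false if $56 \, p \, S(e)$ is replaced by a number smaller than $S(e)/(6p)$, even for $\cK = F = \bR$.
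\end{thm}

It is enough to treat isotropic noise.
Indeed, passing from $(\La, e, \Delta)$ to $(\Sigma^{-1/2} \La, \Sigma^{-1/2} e, \Delta \circ \Sigma^{1/2})$ preserves the recovery errors, the linearity of recovery maps, log-concavity, and $S(e)$.
The converse is then Proposition \ref{PropConverse}.
The direct statement results from \eqref{Order} and the two lemmas below, which compare both sides to the quantity $R$ of \eqref{DefR}.
If $R = \infty$, the second lemma shows that every recovery map has infinite error, so $\Dlin = 0$ will do.

\begin{lem}
\label{LemLin}
If $\cK$ is symmetric and convex and if $R < \infty$, then there is a linear map $\Dlin$ such that, for every isotropic log-concave $e$ and all $p \in [1,\infty)$,
$$
\gor_p(\Dlin) \le 7 p \, R.
$$
\end{lem}

\begin{proof}
Take $\Dlin = \langle a, \cdot \rangle$ with $a$ from Proposition \ref{PropDet}.
By the triangle inequality and Lemma \ref{LemMoments},
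$$
\gor_p(\Dlin) \le \sup_{f \in \cK} |Q(f) - \langle a, \La f \rangle| + \|\langle a, e \rangle\|_{L_p}
\le \sup_{f \in \cK} |Q(f) - \langle a, \La f \rangle| + 7p \, \|a\|_2,
$$
and the right-hand side is at most $7pR$.
\end{proof}

\begin{lem}
\label{LemArb}
If $\cK$ is symmetric and convex and if $e$ is isotropic and log-concave, then every recovery map $\Delta$ satisfies
$$
\gse_1(\Delta) \ge \frac{R}{8 \, S(e)}.
$$
\end{lem}

\begin{proof}
Let $h \in \cK$ with $\|\La h\|_2 \le 1$ and put $f = h/(4S(e))$.
Both $f$ and $-f$ lie in $\cK$ because $S(e) \ge 1/4$, and $d(2\La f) \le 1/2$ by the definition of $S(e)$.
Adding the expected errors at $f$ and at $-f$, we obtain
\begin{align*}
2 \, \gse_1(\Delta)
& \ge \int_{\bR^m} \Big( |Q(f) - \Delta(y)| \, \pi(y - \La f) + |Q(f) + \Delta(y)| \, \pi(y + \La f) \Big) \, dy\\
& \ge 2 |Q(f)| \int_{\bR^m} \min\{ \pi(y - \La f), \pi(y + \La f) \} \, dy\\
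& = 2|Q(f)| \, \big( 1 - d(2 \La f) \big) \ge |Q(f)| = \frac{|Q(h)|}{4 \, S(e)}.
\end{align*}
It remains to take the supremum over $h$.
\end{proof}

This completes the proof of Theorem \ref{ThmMain}.
Applying Proposition \ref{PropS} to $\Sigma^{-1/2} e$ turns it into explicit bounds.

\begin{cor}
\label{CorMain}
In the setting of Theorem \ref{ThmMain}, one linear map satisfies \eqref{Claim} for all $p \in [1,\infty)$ with
$$
\kappa = \left\{
\begin{array}{ll}
40 \, p & \mbox{if $e$ is Gaussian or has independent Laplace entries},\\[2pt]
80 \, p \, \sqrt{m} & \mbox{if $e$ has independent entries},\\[2pt]
140 \, p \, m & \mbox{in all cases}.
\end{array}
\right.
$$
\end{cor}

\begin{rk}
By Proposition \ref{PropCounter}, the order $\sqrt{m}$ for independent entries cannot be improved.
Over all log-concave distributions on $\bR^m$, the largest value of $S(e)$ has order between $\sqrt{m}$ and $m$.
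We have not determined it.
\end{rk}

\begin{rk}
For $p \le 2$, the bound $\|\langle a, e \rangle\|_{L_p} \le \|a\|_2$ replaces $7p$ by $1$ in Lemma \ref{LemLin}, so the factor in Theorem \ref{ThmMain} drops to $8 \, S(e)$.
Since Lemma \ref{LemArb} concerns $\gse_1$, the direct statement also holds with $\gse_p$ on both sides.
For Gaussian errors and symmetric model sets, this recovers Donoho's near-optimality result, with the cruder constant $4$.
\end{rk}

\begin{rk}
A factor depending only on $p$ is available for the whole log-concave class if recovery maps may use nothing about the noise beyond its covariance matrix.
Indeed, Lemma \ref{LemLin} applies to all these distributions at once, and Lemma \ref{LemArb} can be applied to the Gaussian one, for which $S \le 1/2$.
Therefore,
$$
\sup_e \gor_p(\Dlin) \le 28 \, p \times \inf_{\Delta: \bR^m \to \bR} \, \sup_e \gor_p(\Delta),
$$
where the suprema run over the mean-zero log-concave random vectors with a given invertible covariance matrix.
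\end{rk}

\end{document}
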